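# Boosting Quantum Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

The martingale booster of Long and Servedio [LS08] passes each example through a sequence of weak classifiers, and it inherits noise tolerance from its weak learner. Like other boosters, it assumes that evaluating a classifier leaves the example intact. This fails when the example is a single copy of a quantum state.

We show that for such data, noise tolerance is what makes boosting possible. Our main result is that weak agnostic learning of quantum measurements is equivalent to agnostic learning. The booster runs in polynomial time, makes a number of calls that is independent of the dimension, and classifies a single copy with error at most $\mathrm{opt}+\epsilon$. In contrast, Schapire's equivalence of weak and strong learning is false for quantum data. We determine the exact accuracy attainable on noise-free data, as a function of the weak learner's advantage and of the noise rate that it tolerates.

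## 1 Introduction

A boosting algorithm turns a learner that barely beats random guessing into an accurate one [Sch90, FS97]. Two issues are central to this paper: noise, and the effect of a classifier on the example that it examines.

**Noise tolerance.** The boosters of [KS05, LS05, LS08] tolerate random classification noise when their weak learner does. In the adaptive martingale booster [LS08], an example walks along the real line. Each step is made by a weak classifier trained on the population that the earlier steps have produced, and the final location determines the prediction. *Agnostic* boosters [BLM01, KMV08, KK09, Fel10] handle arbitrary noise. They show that a learner which gains some advantage whenever a class has any predictive power can be made to compete with the best classifier in that class. On classical data that is free of noise, none of this tolerance is needed.

**Quantum data.** Now let each example be one copy of a quantum state together with a label, and let a classifier be a measurement (see [CHY16, HPS21]). Weak classifiers need not commute, and the example cannot be copied, so we cannot evaluate them all and vote. Chen et al. [CCL+17] noted a related obstacle in their study of quantum pseudoentropy.

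Earlier quantum boosters [AM20, IdW20, ACNW25] speed up learning over a classical domain. Lukianenko et al. [LPKD26] treat hypotheses that are estimated by repeated measurement shots on a fixed training sample. We know of no earlier boosting theorem for single-copy inputs.

A small example shows the difficulty. Let $s_1,\dots,s_d$ be unknown signs, with $d$ exponentially large. An example with label $y$ consists of an index $j$ and a qubit in the $y$-eigenstate of $\gamma\sigma_z+s_j\sqrt{1-\gamma^2}\,\sigma_x$. Measuring $\sigma_z$ has two-sided advantage $\gamma$, in the sense of [LS08], under every distribution of such examples. It needs no training, so label noise does not affect it. But for an unseen index with a random sign, the qubit is in the state $(I+y\gamma\sigma_z)/2$, and no measurement does better. This weak learner cannot be boosted at all.

**Our contributions: boosting for quantum data.** Say that a weak learner *tolerates noise rate $\eta$* if it achieves correlation $\gamma$ with the label whenever some measurement in the class has error at most $\eta$. We prove two results.

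- If $1-2\eta\le(\epsilon/14)^4$, then on arbitrary data the learner can be boosted in polynomial time to error $\mathrm{opt}+\epsilon$, using $\mathrm{poly}(1/\epsilon)/\gamma^3$ calls (Theorem 4). Thus weak and strong agnostic learning are equivalent for quantum data.
- For each $\eta$ and $\gamma$ we find the optimal error on noise-free data (Theorem 6). As $\gamma\to0$ it tends to $(1-2\eta)^2/2$. The upper bound is a polynomial-time booster. The lower bound is unconditional and applies to all learners.

**Our approach.** A typical classical agnostic booster builds a linear combination $F$ of weak classifiers and clips it to $[-1,1]$. Its analysis uses convexity. For noncommuting operators this tool is largely lost, since the only operator convex functions on the whole line are quadratics. Rounding a least-squares fit loses a factor of two in the error, as in [BK02].

We instead keep the sequential structure of [LS08]. Our classifier runs phase estimation [Kit95] while the operator being estimated changes from stage to stage. (Treating time as a register in this way goes back to [How74].) Each operator is trained on the state that the earlier stages have produced. The outcome is a location on the line, which we clip to $[-1,1]$.

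The main task is to limit the loss from clipping. To each classifier $Z$ in the class we attach an energy that bounds this loss, and that would be conserved if the current operator were $Z$. Its rate of change under an operator $F$ turns out to be antisymmetric in $F$ and $Z$. An antisymmetric game has value zero, so one choice of $F$ controls all the energies at once. We use the weak learner to find this choice.

## 2 Preliminaries

A *source* is a pair $\rho_+,\rho_-$ of positive semidefinite operators on $n$ qubits whose traces sum to 1. An example consists of a label $y\in\{-1,1\}$, drawn with probability $\mathrm{Tr}\,\rho_y$, and one copy of the state $\rho_y/\mathrm{Tr}\,\rho_y$. Any distribution over labeled states yields a source by averaging.

A *classifier* is a Hermitian operator $Z$ with $\|Z\|\le1$. On the state $\rho$ it outputs $y$ with probability $\mathrm{Tr}[\rho(I+yZ)/2]$. For any Hermitian $F$ we write
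$$\mathrm{cor}(F)=\mathrm{Tr}[F(\rho_+-\rho_-)],$$
so a classifier $Z$ has error $(1-\mathrm{cor}(Z))/2$. We fix a class $\mathcal C$ of classifiers, and write $\mathrm{opt}$ for the infimum of their errors. A *hypothesis* is a classifier given by a quantum circuit.

**Definition 1** *An $(\alpha,\gamma)$-weak learner for $\mathcal C$ receives a confidence parameter $\delta$ and examples from an arbitrary source, and outputs a hypothesis $h$. If some $Z\in\mathcal C$ has $\mathrm{cor}(Z)\ge\alpha$, then $\mathrm{cor}(h)\ge\gamma$ with probability at least $1-\delta$.*

Such a learner tolerates noise rate $(1-\alpha)/2$. Below, "polynomial" means polynomial in $1/\gamma$, $1/\epsilon$ and the running time of the weak learner. A *combination* is an operator $F=\sum_j a_jh_j$, where the $h_j$ are weak hypotheses and the real coefficients satisfy $\sum_j|a_j|\le1/\gamma$.

**Vectors.** Fix a purification $\psi$ of a labeled example. This is a unit vector on the data qubits, the label, and a reference register that we never touch. Classifiers act on the data qubits, and $Y$ denotes the $\pm1$ observable of the label. We write $\langle u,v\rangle$ for the *real part* of the inner product. Then $\mathrm{cor}(F)=\langle Y\psi,F\psi\rangle$, and
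$$\langle iv,Bv\rangle=0\quad\text{for every vector }v\text{ and Hermitian }B.\tag{1}$$

**Circuits.** A circuit *block-encodes* an operator $B$ with normalization $\Lambda$ if it applies $B/\Lambda$ on the branch where certain ancillas start and end in $|0\rangle$. A hypothesis is block-encoded by running its circuit, multiplying by the output sign, and running the circuit backwards. We use two standard facts [CW12, GSLW19].

- Block-encodings can be multiplied, which multiplies their normalizations. They can also be combined linearly, with normalization $\sum_j|a_j|\Lambda_j$.
- For Hermitian $B$, the unitary $e^{-itB}$ can be implemented to error $\zeta$ with $O(\Lambda|t|+\log(1/\zeta))$ uses of a block-encoding.

We call a vector $B\psi$ *available* if we have a block-encoding of $B$ with polynomial size and normalization. The operator $B$ may append work registers. The following form of the Hadamard test replaces reweighting.

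**Lemma 2** *Let $v,w$ be available vectors on the same registers. Then $\langle v,w\rangle$ can be estimated to inverse polynomial accuracy in polynomial time. If $\|v\|\ge1/2$, we can also simulate, in polynomial expected time per example, a source $S(v,w)$ on which every classifier $h$ has correlation*
$$\frac{2\langle w,hv\rangle}{\|v\|^2+\|w\|^2}.$$

**Proof:** Apply to a fresh example a block-encoding, with normalization $\Lambda$, of the operator that takes $\psi$ to $|0\rangle v+|1\rangle w$. On success, measure the first qubit in the Hadamard basis. The outcome $y$ leaves the vector $(v+yw)/(\sqrt2\Lambda)$. Output $y$ together with the data qubits. The success probability is $(\|v\|^2+\|w\|^2)/\Lambda^2$, and
$$\sum_y y\,\langle v+yw,\,h(v+yw)\rangle/2=2\langle w,hv\rangle,$$
which gives the stated correlation. Recording $y$ on success and 0 on failure gives a random variable with mean $2\langle v,w\rangle/\Lambda^2$. $\square$

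We assume in the analysis that all estimates and all calls to the weak learner succeed, which a union bound justifies. Our boosters succeed with probability at least $9/10$. Repetition and testing on fresh examples amplify this.

## 3 Boosting a noise-tolerant weak learner

Given $0<\epsilon\le1$, set
$$M=\lceil13/\epsilon\rceil,\qquad T=M^3,\qquad\alpha=M^{-4}.$$
Divide $[0,T]$ into $\lceil10T(M+1/\gamma)/\alpha\rceil$ stages of equal length $\tau$. At the start of each stage the booster chooses a combination. We write $F_t$ for the combination in force at time $t$.

**The walk.** Let $U(t,s)$ be the unitary evolution from time $s$ to time $t$, so that
$$U(s,s)=I,\qquad\partial_tU(t,s)=-iF_tU(t,s),\qquad\partial_sU(t,s)=iU(t,s)F_s.$$
The possible *locations* are the numbers $E\in(2\pi/T)\mathbb Z$. Define
$$K_E(t)=\frac1T\int_0^te^{iE(t-s)}U(t,s)\,ds,\qquad v_E(t)=K_E(t)\psi.$$
These depend only on the choices made before time $t$. We have $v_E(0)=0$ and
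$$\dot v_E=i(E-F_t)v_E+\psi/T.\tag{2}$$
Parseval's identity gives $\sum_EK_E(t)^\dagger K_E(t)=(t/T)I$. Hence $\sum_E\|v_E(t)\|^2\le1$, and the operators $K_E(T)$ form a measurement. At most $MT=M^4$ locations have $|E|\le M$, so Cauchy–Schwarz gives
$$\frac1T\sum_{|E|\le M}\|v_E(t)\|\le\frac1M.\tag{3}$$
Let $\mathcal O=\{E:1<|E|\le M\}$, and write $\sigma_E$ for the sign of $E$.

**Weak training.** Each stage uses the following lemma, which we prove in Section 4.1.

**Lemma 3** *Let $v,b$ be available, with $1/2\le\|v\|\le1$ and $\|b\|\le1$. Let $J$ be an efficiently block-encoded operator with $J^\dagger=-J$ and $\|J\|\le1$. With $O(\alpha^{-6}\gamma^{-2})$ calls to an $(\alpha,\gamma)$-weak learner, we can find a combination $F$ such that $\|Fv\|\le1$ and*
$$\langle b,(Z-F)v\rangle+\langle Zv,JFv\rangle\le4\alpha\qquad\text{for all }Z\in\mathcal C.$$

At the start of a stage, the booster applies the lemma to
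$$v=\frac1{\sqrt2}\Big(\psi\oplus\bigoplus_{E\in\mathcal O}v_E\Big),\qquad b=\frac{\sqrt2}{4T}\Big(Y\psi-2\sum_{E\in\mathcal O}\sigma_Ev_E\Big)\oplus0,\qquad J=0\oplus\bigoplus_{E\in\mathcal O}i\sigma_E.\tag{4}$$
It uses the resulting $F$ throughout the stage. The bound $\|b\|\le1$ follows from (3). Note that $\|Fv\|\le1$ implies $\|F\psi\|\le\sqrt2$.

**The final hypothesis.** Given one copy of a state, apply the measurement $\{K_E(T)\}$ to obtain a location $E$. If $|E|\le M$, output a random sign whose mean is $E$ clipped to $[-1,1]$. Otherwise output a fair random sign. We call this classifier $f$.

## 4 Proof of correctness

**Theorem 4** *Suppose that $\mathcal C$ has an $(\alpha_0,\gamma)$-weak learner with $\alpha_0\le(\epsilon/14)^4$. For every source, the booster of Section 3 runs in polynomial time, makes $\mathrm{poly}(1/\epsilon)/\gamma^3$ calls to the weak learner, and outputs a hypothesis with error at most $\mathrm{opt}+\epsilon$.*

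**Proof:** Since $\alpha_0\le\alpha$, the learner is also an $(\alpha,\gamma)$-weak learner. The bound on calls is the number of stages times the cost of Lemma 3. We discuss running time in Section 4.2.

Define the *average correlation* and the *overshoot* by
$$A=\frac1T\int_0^T\mathrm{cor}(F_t)\,dt,\qquad R=\sum_{E\in\mathcal O}(|E|-1)\|v_E(T)\|^2.$$
We will prove that, for every $Z\in\mathcal C$,
$$\mathrm{cor}(f)\ge A-R-6/M,\tag{5}$$
$$A-R\ge\mathrm{cor}(Z)-19/M.\tag{6}$$
These bound the error of $f$ by $\mathrm{opt}+25/(2M)$, which leaves $1/(2M)$ for errors of implementation.

*Proof of (5).* In this part, $v_E$ means $v_E(T)$. Let
$$q_E=\frac1T\int_0^Te^{iE(T-s)}U(T,s)F_s\psi\,ds.$$
Since $Y$ commutes with $U(T,s)$, Parseval's identity gives
$$\sum_E\|q_E\|^2=\frac1T\int_0^T\|F_s\psi\|^2ds\le2,\qquad\sum_E\langle Yv_E,q_E\rangle=A.$$
The unit vector $e^{iE(T-s)}U(T,s)\psi$ has $s$-derivative $-ie^{iE(T-s)}U(T,s)(E-F_s)\psi$. Integrating over $[0,T]$, we get
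$$\|Ev_E-q_E\|\le2/T.\tag{7}$$
Comparison with an integral shows that $\sum_{|E|>M}E^{-2}\le T/M$. Therefore
$$\sum_{|E|>M}\|v_E\|^2\le\sum_{|E|>M}\frac{2\|q_E\|^2+8/T^2}{E^2}\le\frac4{M^2}+\frac8{TM}\le\frac5{M^2}.$$
By Cauchy–Schwarz, the locations with $|E|>M$ contribute at most $\sqrt{10}/M<4/M$ to $\sum_E\langle Yv_E,q_E\rangle$. Applying (7) and (3) to the other locations yields
$$\sum_{|E|\le M}E\,\langle Yv_E,v_E\rangle\ge A-6/M.$$
Now $\mathrm{cor}(f)$ is the same sum with each coefficient $E$ clipped to $[-1,1]$. Clipping lowers the sum by at most $R$, which proves (5).

*Proof of (6).* Fix $Z\in\mathcal C$. Define the energy $H$ and the potential $\Gamma$ by
$$H(t)=\sum_{E\in\mathcal O}\sigma_E\Big[\langle v_E,(E-Z)v_E\rangle-\frac2T\langle v_E,i\psi\rangle\Big],$$
$$\Gamma(t)=H(t)+\frac1T\int_0^t\big(\mathrm{cor}(Z)-\mathrm{cor}(F_s)\big)\,ds.$$
Both are continuous, and both vanish at $t=0$.

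Consider a stage with combination $F$. By (2),
$$(E-Z)v_E-i\psi/T=-i\dot v_E+(F-Z)v_E.$$
Using this identity, then (2) again, and discarding the terms that vanish by (1), we find
$$\begin{aligned}
\dot H&=2\sum_{E\in\mathcal O}\sigma_E\langle\dot v_E,\,(E-Z)v_E-i\psi/T\rangle\\
&=2\sum_{E\in\mathcal O}\sigma_E\langle iEv_E-iFv_E+\psi/T,\,(F-Z)v_E\rangle\\
&=2\sum_{E\in\mathcal O}\sigma_E\Big[\langle iFv_E,Zv_E\rangle-\frac1T\langle v_E,(Z-F)\psi\rangle\Big].
\end{aligned}$$
Consequently
$$\dot\Gamma=\frac1T\Big\langle Y\psi-2\sum_{E\in\mathcal O}\sigma_Ev_E,\ (Z-F)\psi\Big\rangle+2\sum_{E\in\mathcal O}\langle Zv_E,\,i\sigma_EFv_E\rangle.\tag{8}$$
In the notation of (4), this equals $4\langle b,(Z-F)v\rangle+4\langle Zv,JFv\rangle$. Lemma 3 therefore gives $\dot\Gamma\le16\alpha$ at the start of the stage.

We next check that $\dot\Gamma$ changes little during the stage. Let $V=\bigoplus_{E\in\mathcal O}v_E$, so that $\|V\|\le1$. By (2),
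$$F\dot v_E=i(E-F)Fv_E+F\psi/T.$$
The first term preserves norms. The direct sum of the second terms has norm at most $\sqrt2/M$. Since $\|FV\|\le\sqrt2$ at the start of the stage and $\tau\le1$, we have $\|FV\|\le2$ throughout it. It follows that
$$\|\dot V\|\le M+3,\qquad\|F\dot V\|\le2(M+1/\gamma)+1.$$
Differentiating (8), and using $M\ge13$, we obtain
$$|\ddot\Gamma|\le\frac{2(1+\sqrt2)}M\|\dot V\|+4\|\dot V\|+2\|F\dot V\|\le10(M+1/\gamma).$$
The choice of $\tau$ now gives $\dot\Gamma\le17\alpha$ throughout the stage. Hence $\Gamma(T)\le17\alpha T=17/M$.

Finally, $\|Z\|\le1$ implies $\sigma_E(E-Z)\succeq(|E|-1)I$. With (3), this gives $H(T)\ge R-2/M$. Thus
$$R-2/M+\mathrm{cor}(Z)-A\le\Gamma(T)\le17/M,$$
which is (6). $\square$

**Remark.** Call $\mathcal C$ *weakly agnostically learnable* if, given any $\alpha$, a learner running in time $\mathrm{poly}(n,1/\alpha,1/\delta)$ meets Definition 1 with $\gamma\ge1/\mathrm{poly}(n,1/\alpha)$. By Theorem 4, such a class can be learned to error $\mathrm{opt}+\epsilon$ in time $\mathrm{poly}(n,1/\epsilon)$. The converse follows by taking $\epsilon=\alpha/4$. We have not optimized the powers of $\epsilon$.

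### 4.1 Weak training

We first construct an approximate projection, using the Frank–Wolfe method [FW56]. The idea of projecting with an approximate optimization oracle, and running gradient descent [Zin03] on top of it, is due to Kakade, Kalai and Ligett [KKL09].

**Lemma 5** *Let $v,u$ be available, with $1/2\le\|v\|\le1$ and $\|u\|\le3$, and let $0<\zeta\le1$. With $O(\zeta^{-2}\gamma^{-2})$ calls to an $(\alpha,\gamma)$-weak learner, we can find a combination $F$ such that $\|Fv\|\le1$ and*
$$\|Fv-Zv\|^2\le\|u-Zv\|^2+\alpha^2+12\zeta\qquad\text{for all }Z\in\mathcal C.$$

**Proof:** Start with $F=0$. In each round, let $x=Fv$ and $w=u-x$. Estimate a number $r\ge\zeta/4$ with $\|w\|\le r\le\|w\|+\zeta$. Run the weak learner on $S(v,w/r)$ to obtain $h$. We claim that every $Z\in\mathcal C$ satisfies
$$\langle w,Zv\rangle\le\max\{\alpha r,\ \langle w,hv\rangle/\gamma\}.\tag{9}$$
Indeed, suppose that $\langle w,Zv\rangle\ge\alpha r$. The denominator in Lemma 2 is at most 2, so $Z$ has correlation at least $\alpha$ on the simulated source. Then $h$ has correlation at least $\gamma$, and
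$$\langle w/r,hv\rangle\ge\frac\gamma2\big(\|v\|^2+\|w/r\|^2\big)\ge\gamma\|v\|\,\|w/r\|\ge\gamma\langle w/r,Zv\rangle.$$

For each $F'\in\{0,h/\gamma\}$, estimate the *gain* $\langle w,F'v-x\rangle$ to within $\zeta$. If one estimate is at least $2\zeta$, replace $F$ by $(1-\theta)F+\theta F'$, where $\theta=\zeta\gamma^2/4$. Otherwise stop. Since $\|F'v-x\|\le2/\gamma$, each update decreases $\|w\|^2$ by at least $2\theta\zeta-4\theta^2/\gamma^2=\theta\zeta$. Initially $\|w\|^2\le9$, which bounds the number of rounds.

When we stop, both gains are at most $3\zeta$. By (9), we then have $\langle w,Zv-x\rangle\le\alpha\|w\|+4\zeta$. Hence
$$\|x-Zv\|^2=\|u-Zv\|^2-\|w\|^2+2\langle w,Zv-x\rangle\le\|u-Zv\|^2+\alpha^2+8\zeta.$$

Lastly, estimate $r'\in[\|x\|,\|x\|+\zeta]$ and divide $F$ by $\max\{1,r'\}$. The new vector $Fv$ lies in the unit ball, within $\zeta$ of the projection of $x$ onto that ball. The ball contains $Zv$, so the squared distance to $Zv$ grows by at most $4\zeta$. $\square$

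**Proof of Lemma 3:** Let $G_0=0$. Given $G_k$, set $x_k=G_kv$ and $g_k=b+Jx_k$, so that $\|g_k\|\le2$. Obtain $G_{k+1}$ from Lemma 5, with $u=x_k+\alpha g_k$ and $\zeta=\alpha^2/12$. For every $Z\in\mathcal C$,
$$\|x_{k+1}-Zv\|^2\le\|x_k-Zv\|^2-2\alpha\langle g_k,Zv-x_k\rangle+6\alpha^2.$$
Summing over the first $N=\lceil\alpha^{-2}\rceil$ values of $k$ gives
$$\frac1N\sum_{k<N}\langle g_k,Zv-x_k\rangle\le\frac1{2\alpha N}+3\alpha\le4\alpha.$$
Because $\langle Jx_k,x_k\rangle=0$, the $k$-th term equals $\langle b,(Z-G_k)v\rangle+\langle Zv,JG_kv\rangle$. This is affine in $G_k$. The average $F=\frac1N\sum_{k<N}G_k$ therefore satisfies the required inequality, and $\|Fv\|\le1$ by convexity. $\square$

### 4.2 Efficiency

Each $F_t$ is a combination of polynomially many weak hypotheses. Their sizes are bounded by the running time of the weak learner, however their training sources were prepared. Thus $U(t,s)$ is a product of polynomially many efficiently implementable unitaries. In particular, its normalization does not grow with the number of stages.

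For $|E|\le M$, the integrand in $K_E(t)$ is unitary and $(M+1/\gamma)$-Lipschitz in $s$. A Riemann sum with polynomially many terms therefore gives a block-encoding of $K_E(t)$ to any inverse polynomial accuracy. This makes the vectors in (4) available. Every vector in Section 4.1 is obtained from these by a bounded number of sums and applications of $J$ or of a combination, so it is available too.

To implement $f$, prepare a register in the uniform superposition over a fine, equally spaced grid of times $s\in[0,T)$. Apply $U(T,s)$ to the input, controlled on $s$, and measure the register in the Fourier basis. For $|E|\le M$, the operator belonging to outcome $E$ is the Riemann sum for $K_E(T)$. This uses one copy of the input.

The normalizations, and hence the number of examples consumed, have polynomial bounds that do not depend on the accuracy of these approximations. We can thus choose an inverse polynomial accuracy for which the whole run is within total variation distance $1/100$ of the ideal one, and the error of $f$ changes by at most $1/(2M)$.

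## 5 Weak learners with limited noise tolerance

Theorem 4 asks the weak learner to tolerate noise rates close to $1/2$. We now show that this is necessary for small $\gamma$, even if the data is *noise-free*, meaning that some $Z\in\mathcal C$ has error zero.

For $0<\gamma\le\alpha\le1$, define $\beta\in(1-\alpha^2,1]$ by
$$\beta\Big(\alpha-\sqrt{(1-\alpha^2)(1-\beta)/\beta}\Big)=\gamma.\tag{10}$$
The left side increases from 0 to $\alpha$ on this interval, so $\beta$ is unique.

**Theorem 6** *Let $0<\gamma\le\alpha\le1$.*

*(a) Every $(\alpha,\gamma)$-weak learner can be boosted in polynomial time to error $(1-\beta)/2+\epsilon$ on noise-free sources.*

*(b) For every $n\ge2$ there is a class on $n$ qubits with an $(\alpha,\gamma)$-weak learner that uses no examples, such that every learner using $m$ examples has expected error at least $(1-m/2^{n-2})(1-\beta)/2$ on some noise-free source.*

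If $\alpha=1$, then $\beta=\gamma$, and no improvement on the weak learner is possible. As $\gamma\to0$, the optimal error tends to $\alpha^2/2$.

### 5.1 The upper bound

**Proof of (a):** We may assume $\epsilon\le1/2$. Let $z=Y\psi$. A classifier $Z$ with error zero has $\langle z,Z\psi\rangle=1$, and so $Z\psi=z$. Write $x_\perp=x-\langle z,x\rangle z$, put $\zeta=\epsilon\gamma/4$, and define
$$\Psi(x)=\alpha\langle z,x\rangle-\sqrt{1-\alpha^2}\sqrt{\|x_\perp\|^2+\zeta^2}.$$
The Hessian of $\Psi$ has norm at most $1/\zeta$. Its gradient at $x$ is
$$w=\alpha z-\sqrt{1-\alpha^2}\,\frac{x_\perp}{\sqrt{\|x_\perp\|^2+\zeta^2}},$$
which satisfies $\|w\|\le1$, $\langle w,z\rangle=\alpha$ and $\langle w,x\rangle\le\Psi(x)+\zeta$.

Start with $F=0$, and in each round let $x=F\psi$. Draw examples from $S(\psi,w)$. Keep each label with probability $(1+\|w\|^2)/2$, and otherwise replace it by a fair sign. On this source every classifier $h$ has correlation $\langle w,h\psi\rangle$, so $Z$ has correlation $\alpha$. The source depends on $\langle z,x\rangle$ and $\|x\|^2$ with a polynomial Lipschitz constant. By estimating these numbers, we can make the weak learner's whole sample inverse polynomially close to the ideal one.

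The weak learner thus returns $h$ with $\langle w,h\psi\rangle\ge\gamma$. Replace $F$ by $(1-\zeta^2)F+\zeta^2h$. The new vector $x'$ satisfies
$$\Psi(x')\ge\Psi(x)+\zeta^2\langle w,h\psi-x\rangle-2\zeta^3\ge\Psi(x)+\zeta^2\big(\gamma-3\zeta-\Psi(x)\big).$$
After $\lceil\zeta^{-2}\ln(1/\zeta)\rceil$ rounds we have $\Psi(x)\ge\gamma-4\zeta$. Writing $\mu=\langle z,x\rangle=\mathrm{cor}(F)$, we conclude that
$$\alpha\mu-\sqrt{1-\alpha^2}\,\|x_\perp\|\ge(1-\epsilon)\gamma.\tag{11}$$
In particular, $\mu\ge\gamma/2$. There are now two cases.

If $\mu^2<\beta\|x\|^2$, then $\|x_\perp\|\ge\mu\sqrt{(1-\beta)/\beta}$. Equations (10) and (11) give $\mu\ge(1-\epsilon)\beta$. The operator $F$ is a random mixture of weak hypotheses and a fair coin. It is therefore itself a hypothesis, with error at most $(1-\beta)/2+\epsilon/2$.

Otherwise, let $G=\mu F/\|x\|^2$. Then $\|G\|\le2/\gamma$, and
$$\|(G-Y)\psi\|^2=1-\mu^2/\|x\|^2\le1-\beta.$$
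Consider the classifier $g=2G(I+G^2)^{-1}$. Since $G$ and $Y$ commute,
$$I-Yg=(G-Y)^2(I+G^2)^{-1}\preceq(G-Y)^2,$$
so $g$ has error at most $(1-\beta)/2$. To implement it, estimate an eigenvalue $a$ of $G$ by phase estimation, and output a sign with mean $2a/(1+a^2)$. This function is 2-Lipschitz, so polynomial precision suffices.

The booster tests both hypotheses on fresh examples and outputs the better one. $\square$

### 5.2 The lower bound

**Proof of (b):** Use $n-2$ qubits for an index $j\in[d]$, where $d=2^{n-2}$. Name three basis states of the other two qubits $|{+1}\rangle$, $|{-1}\rangle$ and $|0\rangle$. All of our operators vanish on the fourth basis state. The weak learner always outputs
$$h=I\otimes\big(|{+1}\rangle\langle{+1}|-|{-1}\rangle\langle{-1}|\big).$$

Put $\kappa=\sqrt{\beta(1-\beta)}$. If $\alpha<1$, let $\lambda=\beta+\kappa\alpha/\sqrt{1-\alpha^2}$. Then $\lambda\ge1$, because $\beta>1-\alpha^2$. If $\alpha=1$, let $\lambda=1$.

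A member of the class is specified by signs $c_j,s_j$ for $j\in[d]$. Let
$$\phi_j=\sqrt\beta\,|j,c_j\rangle+s_j\sqrt{1-\beta}\,|j,0\rangle,\qquad\phi_j'=\sqrt{1-\beta}\,|j,c_j\rangle-s_j\sqrt\beta\,|j,0\rangle.$$
The classifier $Z$ has eigenvectors $\phi_j$, $\phi'_j$ and $|j,-c_j\rangle$, with respective eigenvalues $c_j$, $c_j(1/\lambda-1)$ and $-c_j/\lambda$.

We first verify weak learning. The operator $h-\lambda Z$ vanishes on $|j,-c_j\rangle$. In the basis $\phi_j,\phi_j'$ it is
$$c_j\begin{pmatrix}\beta-\lambda&\kappa\\\kappa&\lambda-\beta\end{pmatrix}.$$
If $\alpha<1$, its norm is $\kappa/\sqrt{1-\alpha^2}$. So on any source with $\mathrm{cor}(Z)\ge\alpha$,
$$\mathrm{cor}(h)\ge\lambda\alpha-\frac\kappa{\sqrt{1-\alpha^2}}=\alpha\beta-\kappa\sqrt{1-\alpha^2}=\gamma.$$
If $\alpha=1$, then $\mathrm{cor}(Z)=1$ forces each $\rho_y$ to be supported on the $y$-eigenspace of $Z$. The compression of $yh$ to that space is diagonal in $j$, with entries $\beta$ or 1. Hence $\mathrm{cor}(h)\ge\beta=\gamma$.

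Now choose all the signs uniformly at random. Let the source output $\phi_j$ with label $c_j$, for a uniform index $j$. This source is noise-free. We may give the learner the triples $(j,c_j,s_j)$ of its $m$ examples, since it can prepare the examples from them.

With probability at least $1-m/d$, the index $j$ of a test example is new. Condition on this index, on the learner's hypothesis, and on the test label $y$. Averaging over $s_j$ shows that the test state is
$$\beta\,|j,y\rangle\langle j,y|+(1-\beta)\,|j,0\rangle\langle j,0|.$$
The label is uniform, and the second term does not depend on it. Every measurement therefore errs with probability at least $(1-\beta)/2$. The stated bound holds on average over the signs, and hence for some choice of them. $\square$
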